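# Convergence of hybrid expansion–contraction: a short proof from a determinant identity

Claude

*Autonomous unpublished manuscript*

Hybrid expansion–contraction is the method of Mitchell & Overton (2016, *IMA J. Numer. Anal.*, **36**, 985–1014) for approximating the $H_\infty$ norm of a stable linear system. We give a short, self-contained proof of their convergence theorem, treating continuous and discrete time together. Under their assumption on the expansion step, every cluster point of the iterates lies on the stability boundary, and it is a stationary point of the norm of the frequency response if their simplicity condition holds there. If the iterates converge to such a point, the error in the next approximation is at most a constant times the squared distance from the current iterate to the limit. This bound implies their theorem on quadratic convergence. The proofs use neither eigenvectors nor eigenvalue derivatives of the perturbed system matrices.

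*Keywords:* complex stability radius; spectral value sets; rank-one perturbations; quadratic convergence.

## 1. Introduction

Let $A\in\mathbb C^{n\times n}$, $B\in\mathbb C^{n\times p}$, $C\in\mathbb C^{m\times n}$ and $D\in\mathbb C^{m\times p}$ describe a system in continuous time,

$$\dot x=Ax+Bw,\qquad y=Cx+Dw, \tag{1.1}$$

or in discrete time,

$$x_{k+1}=Ax_k+Bw_k,\qquad y_k=Cx_k+Dw_k. \tag{1.2}$$

Throughout, $A$ is stable: its spectrum lies in the open left half-plane for (1.1) and in the open unit disc for (1.2). The $H_\infty$ norm is the supremum of the 2-norm of the transfer matrix

$$G(z)=C(zI-A)^{-1}B+D$$

over the stability boundary, that is, over the imaginary axis or the unit circle.

For large systems, Guglielmi *et al.* (2013) proposed approximating this norm by searching for destabilizing feedback matrices $\varepsilon uv^*$ of rank one. Their iteration can break down. The hybrid expansion–contraction (HEC) algorithm (Mitchell, 2014; Mitchell & Overton, 2016) avoids breakdown by alternately decreasing $\varepsilon$ and updating $u$ and $v$. Mitchell & Overton (2016) prove a main convergence theorem (their Theorem 4.3) and, under further hypotheses, a quadratic rate (their Theorem 4.4). Guglielmi *et al.* (2017) adapted the method to real perturbations. Mitchell & Van Dooren (2023) extended it to a general class of root-max problems. Theirs is the most streamlined analysis known to us, and it follows the plan of the original.

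Here we prove both theorems of Mitchell & Overton (2016) by working with the scalar function $v^*G(z)u$. The classical return difference identity (Hsu & Chen, 1968) expresses the closed-loop characteristic polynomial in terms of this function. We take the characteristic polynomial *after* a contraction and evaluate it at the eigenvalue found *before* that contraction. The value is a bounded multiple of the decrease in $\varepsilon$, and this forces the iterates towards the stability boundary. The same identity also replaces the auxiliary results on eigenvectors and spectral value sets on which the original proof depends.

Section 2 fixes the terminology and proves the two standard facts that we need. Section 3 recalls the algorithm and the ingredients of the earlier proofs. The new proofs are in Section 4.

## 2. Spectral value sets and scalar transfer functions

We write $\sigma(\cdot)$ for the spectrum and $\|\cdot\|$ for the 2-norm. Gradients and smoothness of real-valued functions refer to the identification of $\mathbb C$ with $\mathbb R^2$. The feedback $w=\Delta y$ produces the system matrix

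$$M(\Delta)=A+B\Delta(I-D\Delta)^{-1}C.$$

DEFINITION 2.1 For $\varepsilon>0$ with $\varepsilon\|D\|<1$, the *spectral value set* $\sigma_\varepsilon$ is the union of the sets $\sigma(M(\Delta))$ over all $\Delta\in\mathbb C^{p\times m}$ with $\|\Delta\|\leqslant\varepsilon$. A point of $\sigma_\varepsilon$ is *locally rightmost* (*locally outermost*) if it is a local maximizer of the real part (modulus) on $\sigma_\varepsilon$.

To treat (1.1) and (1.2) together, set

$$\bigl(d(z),\nu(z)\bigr):=\begin{cases}(\operatorname{Re}z,\;1)&\text{in continuous time},\\ (\log|z|,\;z)&\text{in discrete time},\end{cases}$$

with $\log 0=-\infty$. The stability boundary is $\{d=0\}$, and the closed set $\{d\geqslant0\}$ does not meet $\sigma(A)$. At a point $\lambda$ of this set, $d$ has differential $h\mapsto\operatorname{Re}(h/\nu(\lambda))$, and

$$d(\lambda)\leqslant|\lambda-\mu|\quad\text{whenever } d(\mu)\leqslant0. \tag{2.1}$$

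In discrete time, (2.1) follows from $\log|\lambda|\leqslant|\lambda|-1$.

For $z\notin\sigma(A)$ and unit vectors $u\in\mathbb C^p$, $v\in\mathbb C^m$, put

$$s(z):=\|G(z)\|,\qquad \varphi_{uv}(z):=v^*G(z)u.$$

We call $(u,v)$ a *singular pair at* $\lambda$ if $G(\lambda)u=s(\lambda)v$ and $G(\lambda)^*v=s(\lambda)u$. In that case $\varphi_{uv}(\lambda)=s(\lambda)$.

DEFINITION 2.2 Suppose that $d(\lambda)\geqslant0$ and $s(\lambda)=\varepsilon^{-1}>\|D\|$, and let $(u,v)$ be a singular pair at $\lambda$.

(1) The *first-order condition* holds if the number

$$a:=\nu(\lambda)\,v^*C(\lambda I-A)^{-2}Bu=-\nu(\lambda)\varphi_{uv}'(\lambda) \tag{2.2}$$

is real and strictly positive.

(2) The *simplicity condition* holds if $s(\lambda)$ is a simple singular value of $G(\lambda)$ and $\lambda$ is an algebraically simple eigenvalue of $M(\varepsilon uv^*)$.

These are conditions (2.10)–(2.11) and Definition 2.3 of Mitchell & Overton (2016). When $s(\lambda)$ is simple, $(u,v)$ is unique up to a common unimodular factor, so $uv^*$ and $a$ depend only on $\lambda$.

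The first lemma is the return difference identity for rank-one feedback.

LEMMA 2.3 Let $\varepsilon>0$ with $\varepsilon\|D\|<1$, let $u,v$ be unit vectors and let $z\notin\sigma(A)$. Then

$$\det\bigl(zI-M(\varepsilon uv^*)\bigr)=\frac{\det(zI-A)}{1-\varepsilon v^*Du}\,\bigl(1-\varepsilon\varphi_{uv}(z)\bigr). \tag{2.3}$$

Consequently:

(1) $z$ is an eigenvalue of $M(\varepsilon uv^*)$ if and only if $\varphi_{uv}(z)=\varepsilon^{-1}$, and such an eigenvalue is simple if and only if $\varphi_{uv}'(z)\neq0$;

(2) if $s(z)\geqslant\varepsilon^{-1}$, then $z\in\sigma_\varepsilon$.

*Proof.* Since $v^*(I-\varepsilon Duv^*)=(1-\varepsilon v^*Du)v^*$, we have

$$zI-M(\varepsilon uv^*)=(zI-A)\left(I-\frac{\varepsilon(zI-A)^{-1}Bu\,v^*C}{1-\varepsilon v^*Du}\right).$$

The rule $\det(I-xy^*)=1-y^*x$ gives (2.3). Comparing orders of vanishing on its two sides gives (1). For (2), apply (1) to a singular pair at $z$, with $1/s(z)\leqslant\varepsilon$ in place of $\varepsilon$. □

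The second lemma is the usual formula for the derivative of the largest singular value (see, for example, Benner & Mitchell, 2019, Section 2.2).

LEMMA 2.4 Let $\lambda,u,v$ be as in Definition 2.2.

(1) If the singular value $s(\lambda)$ is simple, then $s$ is smooth near $\lambda$.

(2) If $s$ is differentiable at $\lambda$ and the number $a$ in (2.2) is real, then

$$\nabla s(\lambda)=\nabla(\operatorname{Re}\varphi_{uv})(\lambda)=-a\nabla d(\lambda). \tag{2.4}$$

*Proof.* The continuous function $s(z)^2$ is a root of $\det(tI-G(z)^*G(z))$. If this root is simple at $z=\lambda$, the implicit function theorem gives (1). For (2), the function $s-\operatorname{Re}\varphi_{uv}$ is non-negative and vanishes at $\lambda$, so its gradient vanishes there. Finally, $\operatorname{Re}(\varphi_{uv}'(\lambda)h)=-a\operatorname{Re}(h/\nu(\lambda))$ for all $h\in\mathbb C$. □

## 3. The algorithm and analysis of Mitchell and Overton

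ALGORITHM HEC

Start from $\varepsilon_0>0$ with $\varepsilon_0\|D\|<1$ and unit vectors $u_0,v_0$ for which $M(\varepsilon_0u_0v_0^*)$ has an eigenvalue $\lambda_0$ with $d(\lambda_0)>0$. Repeat the following steps for $k=0,1,2,\ldots$.

(1) *Contraction.* Choose $\varepsilon_{k+1}\in(0,\varepsilon_k]$ so that the rightmost (in discrete time, outermost) eigenvalues of

$$M_k:=M(\varepsilon_{k+1}u_kv_k^*)$$

lie on the stability boundary.

(2) *Expansion.* With $\varepsilon_{k+1}$ fixed, run an ascent method from $(u_k,v_k)$ to obtain unit vectors $u_{k+1},v_{k+1}$ and an eigenvalue $\lambda_{k+1}$ of $M(\varepsilon_{k+1}u_{k+1}v_{k+1}^*)$ with $d(\lambda_{k+1})\geqslant0$.

The contraction is always possible, by the intermediate value theorem for the spectral abscissa or radius, because $M(0)=A$ is stable and $d(\lambda_k)\geqslant0$. As in the original analysis, the ascent method enters only through an assumption on its output.

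ASSUMPTION 3.1 For every $k\geqslant1$, we have $s(\lambda_k)=\varepsilon_k^{-1}$, the vectors $(u_k,v_k)$ form a singular pair at $\lambda_k$, and the first-order condition holds:

$$a_k:=-\nu(\lambda_k)\varphi_k'(\lambda_k)>0,\qquad\text{where }\varphi_k:=\varphi_{u_kv_k}.$$

This is part of Assumption 3.2 of Mitchell & Overton (2016). They also require that each $\lambda_k$ satisfy the simplicity condition and be a rightmost or outermost eigenvalue of $M(\varepsilon_ku_kv_k^*)$. We use neither requirement.

### 3.1 *Ingredients of the earlier proofs*

The original proof of convergence has three main ingredients.

* An argument by contradiction, using nested subsequences and continuity of the spectral abscissa, shows that the iterates approach the stability boundary.
* Strict positivity in the limiting first-order condition comes from a relation between eigenvectors of $M(\Delta)$ and singular vectors of $G(\lambda)$ (Guglielmi *et al.*, 2013, Equation (2.18)).
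* The assertion about local maximizers rests on finiteness of the set of locally rightmost or outermost points (Mitchell & Overton, 2016, Remark 2.10), for which further sources are cited.

The proof of the rate derives and equates the $\varepsilon$-derivatives of two eigenvalue functions, using normalized left and right eigenvectors (their Section 5). It then compares HEC with Newton's method through four Taylor expansions.

Mitchell & Van Dooren (2023, Theorems 3.7 and 3.10) retain the contradiction argument and the four expansions, and obtain equality of the derivatives from the envelope theorem. Their theorems are stated for a continuously differentiable objective and give stationarity in the expansion variable. To apply them here, one must still deal with the nonsmoothness of the spectral abscissa or radius and translate the conclusions into statements about $G$.

## 4. A scalar analysis of hybrid expansion–contraction

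A contraction leaves the function $\varphi_k$ unchanged, and we know its value $\varphi_k(\lambda_k)=\varepsilon_k^{-1}$. Hence (2.3) gives the characteristic polynomial of $M_k$ at $\lambda_k$ explicitly. We combine this with the familiar bound of the distance to the nearest eigenvalue by the $n$th root of a determinant, used for instance by Elsner (1985).

### 4.1 *Convergence to stationary points*

The following statement contains Theorem 4.3 of Mitchell & Overton (2016).

THEOREM 4.1 Let Algorithm HEC be run under Assumption 3.1. Then $\varepsilon_k$ converges monotonically to a limit $\tilde\varepsilon>0$, and $\{\lambda_k\}$ is bounded and so has a cluster point. Every cluster point $\tilde\lambda$ has the following properties.

(1) It lies on the stability boundary, and $\|G(\tilde\lambda)\|=\tilde\varepsilon^{-1}$.

(2) If the simplicity condition holds at $\tilde\lambda$, then so does the first-order condition. In that case $\operatorname{Im}\tilde\lambda$ is a stationary point of $\omega\mapsto\|G(\mathrm i\omega)\|$ in continuous time, and $\arg\tilde\lambda$ is a stationary point of $\theta\mapsto\|G(e^{\mathrm i\theta})\|$ in discrete time.

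(3) If $\tilde\lambda$ is a locally rightmost (in discrete time, locally outermost) point of $\sigma_{\tilde\varepsilon}$, then it is a local maximizer of $\|G\|$ on the stability boundary.

*Proof.* For $k\geqslant1$ we have $s(\lambda_k)=\varepsilon_k^{-1}\geqslant\varepsilon_0^{-1}>\|D\|$, whereas $s(z)\to\|D\|$ as $|z|\to\infty$. So the $\lambda_k$ lie in a compact subset of $\{d\geqslant0\}$, on which $s$ is continuous. The nondecreasing sequence $\varepsilon_k^{-1}$ therefore has a finite limit $\tilde\varepsilon^{-1}$, and $s(\tilde\lambda)=\tilde\varepsilon^{-1}$.

(1) Let $\mu_k$ be an eigenvalue of $M_k$ nearest to $\lambda_k$. The contraction ensures that $d(\mu_k)\leqslant0$. By (2.1) and (2.3),

$$0\leqslant d(\lambda_k)^n\leqslant|\lambda_k-\mu_k|^n\leqslant|\det(\lambda_kI-M_k)|\leqslant\frac{|\det(\lambda_kI-A)|}{1-\varepsilon_0\|D\|}\left(1-\frac{\varepsilon_{k+1}}{\varepsilon_k}\right)\longrightarrow0. \tag{4.1}$$

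Hence $d(\tilde\lambda)=0$.

(2) Along a subsequence, $(\lambda_k,u_k,v_k)\to(\tilde\lambda,\tilde u,\tilde v)$. Then $(\tilde u,\tilde v)$ is a singular pair at $\tilde\lambda$, and the positive numbers $a_k$ tend to

$$\tilde a:=-\nu(\tilde\lambda)\varphi_{\tilde u\tilde v}'(\tilde\lambda).$$

Since $\tilde\lambda$ is a simple eigenvalue of $M(\tilde\varepsilon\tilde u\tilde v^*)$, Lemma 2.3(1) gives $\tilde a\neq0$. Thus $\tilde a>0$. By Lemma 2.4, $\nabla s(\tilde\lambda)=-\tilde a\nabla d(\tilde\lambda)$, so the derivative of $s$ along $\{d=0\}$ vanishes at $\tilde\lambda$.

(3) Points $z$ near $\tilde\lambda$ with $d(z)>0$ lie outside $\sigma_{\tilde\varepsilon}$, so they satisfy $s(z)<\tilde\varepsilon^{-1}$ by Lemma 2.3(2). By continuity, $s(z)\leqslant\tilde\varepsilon^{-1}=s(\tilde\lambda)$ for all $z$ near $\tilde\lambda$ with $d(z)=0$. □

REMARK 4.2 The last bound in (4.1) is at most a constant times $\varepsilon_k-\varepsilon_{k+1}$. The proof therefore also gives $\sum_k d(\lambda_k)^n<\infty$, with no simplicity condition.

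REMARK 4.3 The finiteness property mentioned in Section 3.1 can fail in discrete time. For the scalar system $A=D=0$, $B=C=1$, the set $\sigma_\varepsilon$ is the disc $|z|\leqslant\varepsilon$, all of whose boundary points are outermost. The proof of (3) covers such cases as well.

### 4.2 *The quadratic rate*

The insight that the quadratic rate comes from a tangency is due to Mitchell & Overton (2016), who found one between two functions of $\varepsilon$. We use instead the tangency (2.4) in the $z$-plane. Related interpolation properties of the largest singular value underlie the subspace method of Aliyev *et al.* (2017).

THEOREM 4.4 In the setting of Theorem 4.1, suppose that $\tilde\lambda$ is the only cluster point of $\{\lambda_k\}$ and that the simplicity condition holds at $\tilde\lambda$. Then

$$0\leqslant\varepsilon_{k+1}-\tilde\varepsilon=O\bigl(|\lambda_k-\tilde\lambda|^2\bigr). \tag{4.2}$$

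In particular, $\varepsilon_k$ converges Q-quadratically, that is, $\varepsilon_{k+1}-\tilde\varepsilon=O((\varepsilon_k-\tilde\varepsilon)^2)$, provided that

$$|\lambda_k-\tilde\lambda|=O(\varepsilon_k-\tilde\varepsilon). \tag{4.3}$$

*Proof.* Since $\{\lambda_k\}$ is bounded, $r_k:=|\lambda_k-\tilde\lambda|\to0$, and then $\mu_k\to\tilde\lambda$ by (4.1). Every cluster point of $(u_k,v_k)$ is a singular pair at $\tilde\lambda$, and all such pairs give the same $\tilde a$. Hence $a_k\to\tilde a>0$.

By Lemma 2.4(1), there is a closed disc centred at $\tilde\lambda$ and disjoint from $\sigma(A)$ on a neighbourhood of which $s$ and $d$ are smooth. On this disc, $|\varphi_k''|\leqslant\|G''\|$ is bounded independently of $k$. Take $k$ so large that the disc contains $\lambda_k$ and $\mu_k$. Then $\varphi_k(\mu_k)=\varepsilon_{k+1}^{-1}$ by Lemma 2.3(1). Since $|\varphi_k'(\lambda_k)|\to\tilde a$,

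$$(\tilde a+o(1))\,|\mu_k-\lambda_k|=|\varphi_k(\mu_k)-\varphi_k(\lambda_k)|=\varepsilon_{k+1}^{-1}-\varepsilon_k^{-1}\leqslant s(\tilde\lambda)-s(\lambda_k)=O(r_k).$$

So both $\tilde\lambda$ and $\mu_k$ lie within $O(r_k)$ of $\lambda_k$.

The functions $s+a_kd$ and $\operatorname{Re}\varphi_k+a_kd$ have the same value at $\lambda_k$, and by (2.4) both have zero gradient there. Their second derivatives are bounded on the disc, uniformly in $k$. The value of the first at $\tilde\lambda$ and the value of the second at $\mu_k$ therefore differ by $O(r_k^2)$:

$$\tilde\varepsilon^{-1}=\varepsilon_{k+1}^{-1}+a_kd(\mu_k)+O(r_k^2).$$

As $a_kd(\mu_k)\leqslant0$, we obtain $0\leqslant\tilde\varepsilon^{-1}-\varepsilon_{k+1}^{-1}=O(r_k^2)$. Multiplying by $\tilde\varepsilon\varepsilon_{k+1}\leqslant\varepsilon_0^2$ gives (4.2). □

This contains Theorem 4.4 of Mitchell & Overton (2016). In addition to a unique cluster point satisfying the simplicity condition, they assume that $\lambda_k=\lambda(\varepsilon_k)$ for $k\geqslant K$, where $\lambda(\cdot)$ is a twice continuously differentiable path on $[\tilde\varepsilon,\varepsilon_K]$ with $\lambda(\tilde\varepsilon)=\tilde\lambda$. Such a path is Lipschitz, so (4.3) holds. They further assume that the path consists of locally rightmost or outermost points and that $\tilde\lambda$ is the rightmost or outermost eigenvalue of the limiting matrix. Neither assumption is needed above.

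Condition (4.3) also follows from a property of the limit point alone.

COROLLARY 4.5 In the setting of Theorem 4.1, suppose that $\lambda_k\to\tilde\lambda$ and that the simplicity condition holds at $\tilde\lambda$. If the second derivative of $\|G\|$ along the stability boundary is nonzero at $\tilde\lambda$, then $\varepsilon_k$ converges Q-quadratically.

*Proof.* Use local coordinates $z=\xi+\mathrm i\eta$ in continuous time and $z=e^{\xi+\mathrm i\eta}$ in discrete time, so that $d(z)=\xi$. Write $f(\xi,\eta)=s(z)$, and let $(\xi_k,\eta_k)\to(0,\tilde\eta)$ correspond to $\lambda_k\to\tilde\lambda$. By (2.4), for large $k$,

$$f_\eta(\xi_k,\eta_k)=f_\eta(0,\tilde\eta)=0,\qquad f_\xi(0,\tilde\eta)=-\tilde a<0.$$

Since $f_{\eta\eta}(0,\tilde\eta)\neq0$, the implicit function theorem gives $\eta_k-\tilde\eta=O(\xi_k)$. Hence

$$\tilde\varepsilon^{-1}-\varepsilon_k^{-1}=f(0,\tilde\eta)-f(\xi_k,\eta_k)=\tilde a\xi_k+O(\xi_k^2).$$

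It follows that $\xi_k=O(\varepsilon_k-\tilde\varepsilon)$. As $|\lambda_k-\tilde\lambda|=O(\xi_k)$, condition (4.3) holds and Theorem 4.4 applies. □

## 5. Conclusion

Under the hypotheses of Mitchell & Overton (2016), both of their convergence theorems follow from the determinant identity (2.3) and the tangency (2.4). The single estimate (4.1) brings the iterates to the stability boundary and supplies the nearby eigenvalue needed for the rate. The argument relies on complex rank-one feedback, and we make no claim about the versions of HEC for real perturbations or general root-max problems.
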